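# Minimum-Information LQG Control with Noisy Observations: Conditions for Global Optimality of Linear Memoryless Controllers

Claude

*Autonomous unpublished manuscript*

*Abstract*— A memoryless controller with a limited communication channel must balance its control cost against the information it extracts from each observation. Fox and Tishby stated necessary conditions for the best linear controller of this kind, and conjectured that under suitable assumptions no nonlinear controller does better. We study partially observed plants whose noise covariances and cost matrices are positive definite. We first correct one of the necessary conditions, which fails under noisy observations. We then give an explicit matrix inequality under which the corrected conditions are sufficient for optimality among all memoryless controllers, including nonlinear and time-varying ones. Linear controllers turn out to be exactly optimal at all sufficiently high rates for every nontrivial scalar plant, and for vector plants that meet a spectral condition and a rank condition. For stable plants of any dimension, they are optimal at every rate if the sensor is noisy enough or control is expensive enough.

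## I. INTRODUCTION

Small sensing and acting devices often have a noisy sensor, a narrow link to the actuator and no room for a state estimator. Their designer has to decide how much of each observation to transmit and what to do with it. The usual choice is a linear rule, and it is natural to ask what that choice costs.

Fox and Tishby [1] formalized the design problem as minimizing the mutual information between observation and control, subject to a bound on a linear-quadratic-Gaussian (LQG) cost. Their main theorem describes the best linear controller through coupled forward and backward equations. These are offered as necessary conditions within the linear class, and suboptimal solutions are reported in [2]. Their paper closes by conjecturing that, under moderately strong conditions, a linear controller is optimal among all memoryless ones.

The obstacle is that a nonlinear controller makes the state non-Gaussian. A non-Gaussian state can be cheaper to compress and, when the sensor is noisy, also easier to estimate. The second effect is the signaling behind Witsenhausen's counterexample [3].

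Most related work concerns other information patterns. With unlimited memory and a directed-information cost, linear-Gaussian policies are optimal [4], [5]. With a per-step mutual-information cost, Shafieepoorfard, Raginsky and Meyn [6] found Gaussian solutions of an optimality equation for fully observed scalar plants, and Enami and Kashima [7] optimize over Gaussian state-feedback policies. Without an information cost, first-order conditions for static output feedback go back to Levine and Athans [8].

Closest in spirit is the recent work of Lu and Li [9]. Building on the transport formulation of Wu and Verdú [10], they determine exactly when linear control is optimal in Witsenhausen's problem, which has two scalar stages and no rate constraint. Like them, we bound the benefit of signaling by the cost of leaving the Gaussian law. We also borrow an idea used by Polyanskiy and Wu [11] for interference channels: Talagrand's inequality [12] lets one replace a nearly Gaussian variable by an exactly Gaussian one.

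This paper has three contributions. First, we show that one backward equation in [1, Theorem 1] is incorrect under noisy observations, and we prove the corrected necessary conditions.

Second, we give a finite-dimensional test under which a solution of these conditions is the unique stationary optimum among all memoryless controllers. The test can succeed far from any limiting regime. In our example the plant is a random walk, the sensor noise is as strong as the signal, and the rate is 1.58 bits per step.

Third, we prove the conjecture of [1] in the three regimes listed in the abstract. All results assume positive-definite noise covariances and cost matrices.

Sections II and III set up the task and the controllers. Section IV states the results and examines their reach. The proofs are in the Supplementary Material (SM).

## II. CONTROL TASK

*Definition 1:* An LQG task has state $x_t\in\mathbb R^n$, observation $y_t\in\mathbb R^k$ and control $u_t\in\mathbb R^\ell$, with

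$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=Cx_t+\epsilon_t,\qquad t\ge0,$$

and cost rate $\mathcal J_t=\frac12(\|x_t\|_Q^2+\|u_t\|_R^2)$, where $\|x\|_Q^2=x^\intercal Qx$. The noises $\xi_t\sim\mathcal N(0,\Sigma_\xi)$ and $\epsilon_t\sim\mathcal N(0,\Sigma_\epsilon)$ and the square-integrable initial state $x_0$ are mutually independent.

We assume throughout that

$$\Sigma_\xi\succ0,\qquad \Sigma_\epsilon\succ0,\qquad Q\succ0,\qquad R\succ0 .$$

The matrix $C$ is arbitrary. A square matrix is stable if its eigenvalues lie inside the unit circle.

## III. BOUNDED MEMORYLESS CONTROLLERS

### A. Control model

*Definition 2:* A memoryless controller $\pi$ is a sequence of measurable kernels $\pi_t(du_t|y_t)$, each sampled with fresh randomness. It is linear-Gaussian time-invariant (LTI) if

$$u_t=Hy_t+\eta_t,\qquad \eta_t\sim\mathcal N(0,\Sigma_\eta).$$

Under our assumptions, an LTI controller has finite average cost exactly when $A_c=A+BHC$ is stable. We assume that such a controller exists.

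### B. Information considerations

With $\mathcal I_t=\mathbb I[y_t;u_t]$ in nats, let

$$\mathcal J_\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[\mathcal J_t],\qquad \mathcal I_\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathcal I_t .$$

*Problem 1:* Minimize $\mathcal I_\pi$ over all memoryless controllers with $\mathcal J_\pi\le c$.

The problem in [1] is the restriction of Problem 1 to LTI controllers. We write $\mathcal J_\infty$ for the least cost of an LTI controller, and $\mathcal J_{\rm ol}\le\infty$ for the open-loop cost of $u\equiv0$.

We use three standard facts about the Kullback-Leibler divergence $\mathbb D$. First, if $z$ has mean $m$, then

$$\mathbb D[z\|\mathcal N(0,\Sigma)]=\mathbb D[z-m\|\mathcal N(0,\Sigma)]+\tfrac12\|m\|^2_{\Sigma^{-1}}. \tag{1}$$

Second, if $0<\tau<1$ and $\xi\sim\mathcal N(0,(1-\tau)\Sigma)$ is independent of $z$, then

$$\mathbb D[z+\xi\|\mathcal N(0,\Sigma)]\le\tau\,\mathbb D[z\|\mathcal N(0,\tau\Sigma)]. \tag{2}$$

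This is entropy decay along the Ornstein-Uhlenbeck semigroup [13, Chapter 5].

Third, Talagrand's inequality [12] says that any random vector $a$ can be coupled with $a'\sim\mathcal N(0,I)$ so that

$$\mathbb E\|a-a'\|^2\le2\,\mathbb D[a\|\mathcal N(0,I)]. \tag{3}$$

For conditional laws, the couplings can be chosen measurably [14, Corollary 5.22].

## IV. MAIN RESULT

### A. Optimality conditions

Let $\varphi(\lambda)=1-1/\lambda$ for $\lambda>1$ and $\varphi(\lambda)=0$ otherwise. We apply $\varphi$ to symmetric matrices through their eigenvalues.

*Definition 3:* A fixed point at $\beta\in(0,\infty)$ is a pair $\Sigma_x,S\succ0$ satisfying the forward equations

$$\Sigma_x=A_c\Sigma_xA_c^\intercal+B(H\Sigma_\epsilon H^\intercal+\Sigma_\eta)B^\intercal+\Sigma_\xi \tag{4a}$$

$$\Sigma_y=C\Sigma_xC^\intercal+\Sigma_\epsilon,\quad K=\Sigma_xC^\intercal\Sigma_y^{-1},\quad \Sigma_\kappa=(I-KC)\Sigma_x, \tag{4b}$$

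the backward equations

$$G=R+B^\intercal SB,\quad L=-G^{-1}B^\intercal SA,\quad N_D=L^\intercal G^{1/2}DG^{1/2}L \tag{4c}$$

$$M=N_D-(I-KC)^\intercal N_D(I-KC) \tag{4d}$$

$$S=Q+A^\intercal SA-M, \tag{4e}$$

and the water-filling equations

$$\Lambda=\beta\,G^{1/2}LK\Sigma_yK^\intercal L^\intercal G^{1/2},\qquad D=\varphi(\Lambda) \tag{4f}$$

$$H=G^{-1/2}DG^{1/2}LK,\qquad \Sigma_\eta=\beta^{-1}G^{-1/2}DG^{-1/2}. \tag{4g}$$

At $\beta=\infty$ we replace (4f) by $D=I$, so that $H=LK$ and $\Sigma_\eta=0$.

We denote the controller (4g) by $\pi_*$ and its cost by $\mathcal J_*$. For finite $\beta$ its information rate is $\mathcal I_*=\frac12\log\det(I+D\Lambda)$, and $D(I-D)\Lambda=D$.

*Theorem 1:*

1) For each $\beta\in(0,\infty]$, the objective $\mathcal J_\pi+\beta^{-1}\mathcal I_\pi$ (read as $\mathcal J_\pi$ at $\beta=\infty$) attains its minimum over LTI controllers. Every minimizer comes from a fixed point at $\beta$.
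2) For $\mathcal J_\infty<c<\mathcal J_{\rm ol}$, Problem 1 restricted to LTI controllers has a solution. Every solution comes from a fixed point at some finite $\beta$, with $\mathcal J_*=c$ and $D\ne0$.
3) Every fixed point has $S\succeq Q$ and $\operatorname{tr}(S\Sigma_\xi)\le2\mathcal J_*$.

*Proof:* See SM, Appendix I. $\square$

The forward-backward structure and the water-filling rule are due to [1]. We have only moved the eigenvalue decomposition to the control space. The difference is (4d), where [1, (10e)] reads $M=C^\intercal K^\intercal N_DKC$ in our notation.

The derivation in [1, Appendix IV] takes the differential of $K\Sigma_yK^\intercal$ to be $KC\,d\Sigma_x\,C^\intercal K^\intercal$, whereas it equals $d\Sigma_x-(I-KC)\,d\Sigma_x\,(I-KC)^\intercal$. The two agree under full observation. Example 1 below shows that the correction is needed.

### B. Global optimality

*Definition 4:* A fixed point at $\beta<\infty$ is globally optimal if every memoryless controller satisfies

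$$\mathcal I_\pi+\beta\mathcal J_\pi\ge\mathcal I_*+\beta\mathcal J_*, \tag{5}$$

and every time-invariant controller that attains equality in a stationary regime coincides with $\pi_*$ for almost every observation.

Such a fixed point solves Problem 1 at $c=\mathcal J_*$.

Take a fixed point at $\beta<\infty$ and any memoryless controller with $\mathcal I_\pi,\mathcal J_\pi<\infty$. Its states and controls are square integrable, since $Q,R\succ0$. Put

$$\bar u_t=(\beta G)^{1/2}u_t,\quad \bar B=B(\beta G)^{-1/2},\quad \bar L=(\beta G)^{1/2}L,\quad s_t=\bar LKy_t,\quad \kappa_t=x_t-Ky_t .$$

Under $\pi_*$, the control $\bar u_t$ is $Ds_t$ plus $\mathcal N(0,D)$ noise. We measure the competitor's loss in compression and its gain from signaling by

$$\mathcal E_t=\mathcal I_t-\mathcal I_*+\tfrac12\mathbb E\big[\|\bar u_t\|^2-2\bar u_t^\intercal s_t+\|s_t\|_D^2\big],\qquad \mathcal X_t=\mathbb E\big[(\bar u_t-Ds_t)^\intercal\bar L\kappa_t\big].$$

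*Lemma 1:* For every $t$,

$$\mathcal I_t+\beta\,\mathbb E[\mathcal J_t]+\tfrac\beta2\mathbb E\big[\|x_{t+1}\|_S^2-\|x_t\|_S^2\big]=\mathcal I_*+\beta\mathcal J_*+\mathcal E_t-\mathcal X_t. \tag{6}$$

In particular, (5) holds if the sums $\sum_{t=1}^T(\mathcal E_t-\mathcal X_t)$ are bounded below.

*Proof:* See SM, Appendix II. $\square$

To compare $\mathcal E_t$ with $\mathcal X_t$, we treat a fraction $\delta\in[0,1)$ of the sensor noise as part of the controller. Split $\epsilon_t=\epsilon_t^1+\epsilon_t^2$ into independent Gaussians with covariances $(1-\delta)\Sigma_\epsilon$ and $\delta\Sigma_\epsilon$, and let

$$w_t=Cx_t+\epsilon_t^1,\qquad \nu_t=\bar LK\epsilon_t^2\sim\mathcal N(0,\Sigma_\nu),\qquad \Sigma_\nu=\delta\,\bar LK\Sigma_\epsilon K^\intercal\bar L^\intercal .$$

If $x_t\sim\mathcal N(0,\Sigma_x)$, then $x_t$ given $w_t$ is $\mathcal N(K_\delta w_t,\Sigma_\delta)$, where

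$$\Sigma_\delta=\Big(\Sigma_x^{-1}+\tfrac1{1-\delta}C^\intercal\Sigma_\epsilon^{-1}C\Big)^{-1},\qquad K_\delta=\tfrac1{1-\delta}\Sigma_\delta C^\intercal\Sigma_\epsilon^{-1}.$$

Under the competitor, this linear estimator has bias $q_t=\mathbb E[x_t|w_t]-K_\delta w_t$.

We write $\mathcal D[x_t]$ and $\mathcal D[w_t]$ for the divergences of these variables from their stationary laws under $\pi_*$. For $t\ge1$ we have $\mathcal D[w_t]\le\mathcal D[x_t]<\infty$, because $x_t$ contains fresh nondegenerate Gaussian noise. For $\delta>0$, define

$$\Theta=\Lambda(I+D\Lambda)^{-1},\quad \Upsilon=\Sigma_\nu(I+D\Sigma_\nu)^{-1},\quad W=I-\Theta+\Upsilon,\quad \Sigma_\zeta=W^{-1}\Upsilon W^{-1}.$$

Appendix III shows that $0\prec W\preceq I$.

The next lemma is the main step. Once a little Gaussian noise is added to its output, any controller acts like the linear one plus a memoryless perturbation. The power of that perturbation is bounded through the loss in compression.

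*Lemma 2:* Let $0<\delta<1$. There are randomized functions $\zeta_t,v_t$ of $(w_t,\epsilon_t^2,u_t)$, with $\zeta_t\sim\mathcal N(0,\Sigma_\zeta)$ independent of $(x_t,w_t,u_t)$, such that

$$\bar u_t+\zeta_t=D\bar LKw_t+W^{-1}\nu_t+v_t \tag{7a}$$

$$\operatorname{Cov}(W^{-1}\nu_t)=D\Sigma_\nu D+D+\Sigma_\zeta \tag{7b}$$

$$\mathbb E\|v_t\|_W^2\le2\mathcal E_t+2\mathcal D[w_t] \tag{7c}$$

$$\mathcal X_t=\mathbb E\big[v_t^\intercal\bar L\Sigma_\kappa\Sigma_\delta^{-1}q_t\big]. \tag{7d}$$

If $\mathcal E_t=\mathcal D[w_t]=0$, then $(y_t,u_t)$ has its stationary law under $\pi_*$.

*Proof:* See SM, Appendix III. $\square$

A memoryless perturbation has limited ability to keep the state non-Gaussian.

*Lemma 3:* Let $0\le\delta<1$ and $t\ge1$. Let $(a,b)$ be square integrable and conditionally independent of $x_t$ given $w_t$, with $a$ centered Gaussian and independent of $w_t$. For a fixed matrix $T$ and independent noise $\xi\sim\mathcal N(0,\Xi)$ with $\Xi\succ0$, let

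$$z=Ax_t+Tw_t+a+b+\xi .$$

Let $P_z^*$ be the law that $z$ has when $x_t\sim\mathcal N(0,\Sigma_x)$ and $b=0$. Then, with $\Pi=A\Sigma_\delta A^\intercal+\Xi$,

$$\mathbb D[z\|P_z^*]\le\mathcal D[x_t]+\tfrac12\mathbb E\big[\|Aq_t+b\|^2_{\Pi^{-1}}-\|q_t\|^2_{\Sigma_\delta^{-1}}\big].$$

*Proof:* See SM, Appendix IV. $\square$

Together, the three lemmas give a dissipation inequality in the sense of Willems [15], with $\mathcal D[x_t]$ as the storage function.

*Theorem 2:* Consider a fixed point at $\beta<\infty$. Suppose that for some $\delta\in(0,1)$ and $\gamma>0$,

$$\Xi=\Sigma_\xi-\bar B\Sigma_\zeta\bar B^\intercal-\frac{\Sigma_x}{1+\gamma}\succ0, \tag{8a}$$

and that, with $\Pi=A\Sigma_\delta A^\intercal+\Xi$, the quadratic form

$$\mathcal Q(v,q)=\|v\|_W^2-2v^\intercal\bar L\Sigma_\kappa\Sigma_\delta^{-1}q+\gamma\big(\|q\|^2_{\Sigma_\delta^{-1}}-\|Aq+\bar Bv\|^2_{\Pi^{-1}}\big) \tag{8b}$$

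is positive definite on $\mathbb R^{\ell+n}$. Then the fixed point is globally optimal.

*Proof:* See SM, Appendix V. $\square$

The test has two scalar parameters, whatever the dimension. It allows unstable plants, hidden state components and inactive controller modes.

### C. Phenomenology

*Example 1:* Let $A=B=C=\Sigma_\xi=R=1$, $\Sigma_\epsilon=3$, $Q=\frac13$ and $\beta=12$. Then $\Sigma_x=3$, $S=1$ is a fixed point, with

$$K=\tfrac12,\quad L=-\tfrac12,\quad \Lambda=9,\quad D=\tfrac89,\quad M=\tfrac13,\quad H=-\tfrac29,\quad \Sigma_\eta=\tfrac1{27}.$$

It has $\mathcal J_*=\frac23$ and $\mathcal I_*=\log3$. Taking $\delta=\frac12$ and $\gamma=26$ gives $W=\frac34$, $\Sigma_\zeta=\frac43$, $\Sigma_\delta=1$, $\Xi=\frac56$ and

$$\mathcal Q(\sqrt{24}\,v,q)=\tfrac{42}{11}(v+q)^2+8q^2 .$$

Hence every memoryless controller with cost at most $\frac23$ uses at least $\log3$ nats per step.

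This controller is also the only LTI minimizer at $\beta=12$. For it, equation (10e) of [1] gives $M=\frac19$, while equation (10f) there requires $M=Q=\frac13$. So [1, Theorem 1] does not hold as stated.

At high rates, a comparison of two eigenvalues is enough.

*Theorem 3:* Suppose that a fixed point at $\beta=\infty$ satisfies

$$\lambda_{\max}\big(SA\Sigma_\kappa A^\intercal\big)<\lambda_{\min}\big(S(A\Sigma_\kappa A^\intercal+\Sigma_\xi)\big). \tag{9}$$

1) The law $u_t=LKy_t$ minimizes $\mathcal J_\pi$ over all memoryless controllers, and is the only LTI minimizer.
2) If also $\operatorname{rank}(LK)=\min(\ell,\operatorname{rank}C)\ge1$, there is $c_0>\mathcal J_\infty$ such that, for every $c\in(\mathcal J_\infty,c_0)$, Problem 1 is solved by a globally optimal fixed point.

*Proof:* See SM, Appendix VI. $\square$

Condition (9) allows a large estimation error, provided its cost-weighted size varies little across directions compared with the process noise. In dimension one there is no such variation.

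*Corollary 1:* If $n=1$ and $A,B,C$ are nonzero, both conclusions of Theorem 3 hold, for stable and unstable plants and for every level of sensor noise.

*Proof:* Theorem 1 supplies a fixed point at $\beta=\infty$. Condition (9) reads $0<S\Sigma_\xi$, and $LK$ is a nonzero column times a nonzero row. $\square$

Two further regimes cover the whole trade-off, through all of its phase transitions.

*Theorem 4:* Let $A$ be stable. There are $\varsigma_0>0$, depending only on $(A,B,\Sigma_\xi,Q,R)$, and $r_0<\infty$, depending only on $(A,B,C,\Sigma_\xi,\Sigma_\epsilon,Q)$, with the following property. If

$$\|\Sigma_\epsilon^{-1/2}C\|\le\varsigma_0\qquad\text{or}\qquad R\succeq r_0I,$$

then, for every $c\in(\mathcal J_\infty,\mathcal J_{\rm ol})$, Problem 1 is solved by a globally optimal fixed point.

*Proof:* See SM, Appendix VII. $\square$

Levels $c\ge\mathcal J_{\rm ol}$ are met at zero rate. When the interval is nonempty, no finite-rate controller meets a level $c\le\mathcal J_\infty$. Indeed, an LTI controller of cost $\mathcal J_\infty$ then has $H\neq0$ and $\Sigma_\eta=0$, hence infinite rate. By the compactness and lower semicontinuity in Appendix I, the optimal rate diverges as $c\downarrow\mathcal J_\infty$.

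Some hypothesis is needed in these theorems, even for stable plants at high rates. We see this by embedding Witsenhausen's example [3].

*Example 2:* Let

$$x^1_{t+1}=\xi^1_t,\qquad x^2_{t+1}=x^1_t+u^1_t+\xi^2_t,\qquad x^3_{t+1}=x^2_t-u^2_t+\xi^3_t .$$

The observations $y^1,y^2$ are $x^1,x^2$ plus independent noises of variances $\varepsilon$ and $1$. Take $\Sigma_\xi=\operatorname{diag}(25,\varepsilon,\varepsilon)$, $Q=\operatorname{diag}(\varepsilon,\varepsilon,1)$ and $R=\operatorname{diag}(\frac1{25},\varepsilon)$.

Under an LTI controller, $u^1_t$ is $hx^1_t$ plus an independent Gaussian, for some $h$. The control $u^2_t$ learns about $x^2_t$ only through $y^2_t$. With $r=5(1+h)$,

$$2\mathcal J_\pi\ge\Big(1-\frac r5\Big)^2+\frac{r^2}{1+r^2}=\frac{24}{25}+\Big(\frac{\sqrt{1+r^2}}5-\frac r{\sqrt{1+r^2}}\Big)^2\ge0.96 .$$

The law $u^1=5\operatorname{sgn}(y^1)-y^1$, $u^2=5\operatorname{sgn}(y^2)$ has, as $\varepsilon\to0$,

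$$2\mathcal J_\pi\to2\big(1-\sqrt{2/\pi}\big)+100\Pr[\mathcal N(0,1)>5]<0.41 .$$

For small $\varepsilon$, a fine finite quantization of $u^1$ therefore gives a finite-rate controller that costs less than every LTI controller.

## V. DISCUSSION

We have corrected the optimality conditions of [1] and shown when they single out the best of all memoryless controllers. Each noise has a role in the argument. Sensor noise hides the fine structure of the competitor's code from the state, and process noise erodes the non-Gaussianity that signaling needs.

The method has limits. It does not treat noiseless sensors, and the test in Theorem 2 is only sufficient. The thresholds in Theorems 3 and 4 are shown to exist but are not evaluated. We do not know whether Corollary 1 extends to all rates. The reduction of retentive control in [2] introduces noiseless state components, so it also falls outside our assumptions.

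# Supplementary Material

## APPENDIX I: PROOF OF THEOREM 1

*A second form of the backward equations.* Let $F=G^{1/2}LKC$. By (4c) and (4g),

$$A_c^\intercal SA_c+C^\intercal H^\intercal RHC=A^\intercal SA+F^\intercal D^2F-F^\intercal DG^{1/2}L-L^\intercal G^{1/2}DF .$$

Hence (4d)–(4e) are equivalent to

$$S=A_c^\intercal SA_c+Q+C^\intercal H^\intercal RHC+Y,\qquad Y=F^\intercal D(I-D)F\succeq0. \tag{I.1}$$

This gives $S\succeq Q$. At $\beta=\infty$ we have $Y=0$. For finite $\beta$ we have $\beta F\Sigma_xF^\intercal\preceq\Lambda$, so

$$\operatorname{tr}(Y\Sigma_x)\le\beta^{-1}\operatorname{tr}D=\operatorname{tr}(G\Sigma_\eta). \tag{I.2}$$

Multiply (I.1) by $\Sigma_x$ and (4a) by $S$, and compare traces:

$$\operatorname{tr}(S\Sigma_\xi)+\operatorname{tr}(B^\intercal SB\Sigma_\eta)\le\operatorname{tr}(Q\Sigma_x)+\operatorname{tr}(RHC\Sigma_xC^\intercal H^\intercal)+\operatorname{tr}(G\Sigma_\eta).$$

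Substituting $G=R+B^\intercal SB$ proves part 3.

*Existence.* The set of $(H,\Sigma_\eta)$ with cost at most $c$ is compact. The cost bounds $\Sigma_x$ and $H\Sigma_\epsilon H^\intercal+\Sigma_\eta$, and any limit point satisfies (4a), which makes $A_c$ stable. On this set $\mathcal J$ is continuous, and $\mathcal I$ is lower semicontinuous because mutual information is so under weak convergence. Adding a small nonsingular $\Sigma_\eta$ makes $\mathcal I$ finite. The minima in parts 1 and 2 are therefore finite and attained. In part 2, $H\ne0$ because $c<\mathcal J_{\rm ol}$.

*Parameterization.* Set the case $\beta=\infty$ aside for now. For $Z\succeq0$ and a matrix $U$, consider the controller $u=U\hat y$, where $\hat y=Zy+\mathcal N(0,Z)$. It has $H=UZ$ and $\Sigma_\eta=UZU^\intercal$, and its rate is at most

$$\tilde{\mathcal I}=\tfrac12\log\det(I+Z\Sigma_y).$$

The scaling $(U/\tau,\tau Z)$ keeps $H$ and divides $\Sigma_\eta$ by $\tau$. Along it, $\Sigma_y=Y_0+Y_1/\tau$ with $Y_0\succ0$. So if $H\ne0$,

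$$\partial_\tau\mathcal J<0<\partial_\tau\tilde{\mathcal I}. \tag{I.3}$$

A minimizer has finite rate, so the range of $H$ lies in that of $\Sigma_\eta$. Put $Z=H^\intercal\Sigma_\eta^\dagger H$ and $U=HZ^\dagger$, with $\dagger$ the pseudoinverse. Then $UZ=H$, $UZU^\intercal\preceq\Sigma_\eta$ and $\mathcal I=\tilde{\mathcal I}$.

Removing a nonzero excess $\Sigma_\eta-UZU^\intercal$ would lower $\mathcal J$ strictly without raising $\tilde{\mathcal I}$. This contradicts optimality, directly in part 1 and through (I.3) in part 2. The minimizer thus has the form $(U,Z)$, and it is also optimal when $\tilde{\mathcal I}$ replaces $\mathcal I$.

In part 2, (I.3) shows that $\mathcal J=c$. Define $\beta=-\partial_\tau\tilde{\mathcal I}/\partial_\tau\mathcal J\in(0,\infty)$. By the implicit function theorem, the effect on $\mathcal J$ of any small feasible variation can be cancelled by adjusting $\tau$. In both parts, therefore, $\mathcal J+\beta^{-1}\tilde{\mathcal I}$ has nonnegative derivative in every feasible direction.

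*Stationarity.* Choose observation coordinates in which $\Sigma_y=I$ at the minimizer, and let $P=(I+Z)^{-1}$. Define $S\succ0$ by

$$S=A_c^\intercal SA_c+Q+C^\intercal H^\intercal RHC+\beta^{-1}C^\intercal(I-P)C, \tag{I.4}$$

and define $G,L$ by (4c). Adjoin (4a) to $2\mathcal J+2\beta^{-1}\tilde{\mathcal I}$ with multiplier $S$. By (I.4), the result has zero derivative in $\Sigma_x$, so first variations can be computed with $\Sigma_x$ frozen. Up to a constant, the frozen objective is

$$-\beta^{-1}\log\det P+\mathbb E\|u-LKy\|_G^2 .$$

Since $\mathbb E[y|\hat y]=P\hat y$, with error covariance $P$, this equals

$$\beta^{-1}\big(\operatorname{tr}(V^\intercal VP)-\log\det P\big)+\mathbb E\|(U-LKP)\hat y\|_G^2,\qquad V=(\beta G)^{1/2}LK .$$

Stationarity in $U$ gives $(U-LKP)Z=0$. We may thus take $U=LKP$ without changing the controller.

Now vary $P$ over the convex set $0\prec P\preceq I$, keeping $U=LKP$. The remaining function is strictly convex, so $P$ is its unique minimizer, which is given by $I-P=\varphi(V^\intercal V)$. Since $\Lambda=VV^\intercal$,

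$$V(I-P)=DV,\qquad VP(I-P)V^\intercal=D,\qquad I-P=V^\intercal D(I-D)V .$$

The first two identities are (4g), and the third turns (I.4) into (I.1). In part 2, $H\neq0$ gives $D\neq0$.

At $\beta=\infty$, a minimizer has $\Sigma_\eta=0$. Define $S$ by (I.4) without its last term. The frozen objective is $\mathbb E\|(H-LK)y\|_G^2$, so $H=LK$ and (I.1) holds with $D=I$. $\square$

## APPENDIX II: PROOF OF LEMMA 1

We drop the index $t$ where it is clear. By (4c) and (4e),

$$\mathbb E\big[2\mathcal J_t+\|x_{t+1}\|_S^2-\|x_t\|_S^2\big]=\operatorname{tr}(S\Sigma_\xi)+\mathbb E\big[x^\intercal Mx+\|u\|_G^2-2u^\intercal GLx\big].$$

We have $\kappa=(I-KC)x-K\epsilon$ with $\epsilon$ independent of $x$, and $\bar Lx=s+\bar L\kappa$. By (4d), up to a constant that does not depend on the controller,

$$\beta\,\mathbb E[x^\intercal Mx]=\mathbb E\big[\|\bar Lx\|_D^2-\|\bar L\kappa\|_D^2\big]=\mathbb E\big[\|s\|_D^2+2s^\intercal D\bar L\kappa\big].$$

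Also $\beta(\|u\|_G^2-2u^\intercal GLx)=\|\bar u\|^2-2\bar u^\intercal(s+\bar L\kappa)$. This proves (6) up to a constant.

The constant is identified in the stationary regime of $\pi_*$. There $\mathcal X_t=0$, because $\kappa$ is independent of $(y,u)$. Also $\mathcal E_t=0$, because $\mathbb E\|\bar u\|^2=\mathbb E[\bar u^\intercal s]=\mathbb E\|s\|_D^2=\operatorname{tr}(D\Lambda)$.

Finally, $\mathcal J_\pi<\infty$ and $Q\succ0$ imply that $\mathbb E\|x_{T+1}\|^2$ is bounded along a subsequence. Averaging (6) along it gives (5). $\square$

For a fixed point at $\beta=\infty$, the same algebra with $D=I$ and $v_t=u_t-LKy_t$ gives

$$\mathbb E\big[2\mathcal J_t+\|x_{t+1}\|_S^2-\|x_t\|_S^2\big]=2\mathcal J_*+\mathbb E\big[\|v_t\|_G^2-2v_t^\intercal GL\kappa_t\big]. \tag{II.1}$$

Neither (II.1) nor Lemma 3 requires a finite information rate.

## APPENDIX III: PROOF OF LEMMA 2

*The matrix $W$.* The eigenvalues of $\Theta$ are $\min(\lambda,1)$, for $\lambda$ an eigenvalue of $\Lambda$. Hence $\Theta\preceq I$ and $(I-\Theta)D=0$.

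The map $\Sigma\mapsto\Sigma(I+D\Sigma)^{-1}$ is monotone on positive-semidefinite matrices, as it equals $(\Sigma^{-1}+D)^{-1}$ on the nonsingular ones. With $\rho=\delta\,\lambda_{\min}(\Sigma_y^{-1}\Sigma_\epsilon)>0$, we have $\rho\Lambda\preceq\Sigma_\nu\preceq\Lambda$. Therefore

$$0\preceq I-W\preceq\psi(\Lambda),\qquad \psi(\lambda)=\begin{cases}(1-\rho)\lambda&\lambda\le1\\[2pt] \dfrac{1-\rho}{1+\rho(\lambda-1)}&\lambda>1.\end{cases} \tag{III.1}$$

In particular $W\succeq\rho I$. Since $\Upsilon\preceq W$, we also have $\Sigma_\zeta\preceq W^{-1}\preceq\rho^{-1}I$.

From $WD=\Upsilon D$ and $\Upsilon(I+D\Sigma_\nu)=\Sigma_\nu$ we get

$$W(D+D\Sigma_\nu D)W=\Upsilon D\Sigma_\nu=\Sigma_\nu-\Upsilon,$$

which is (7b).

*The backward channel.* Let $P_*$ be the law of $(w,\epsilon^2)$ when $x\sim\mathcal N(0,\Sigma_x)$. Under it, $s=\bar LKw+\nu\sim\mathcal N(0,\Lambda)$. As in the dual form of rate-distortion theory [16], define for each $\bar u\in\mathbb R^\ell$ a tilted law $P_*^{\bar u}$ by

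$$\log\frac{dP_*^{\bar u}}{dP_*}=\bar u^\intercal s-\tfrac12\|s\|_D^2-\tfrac12\|\bar u\|_\Theta^2+\mathcal I_* . \tag{III.2}$$

A Gaussian integral shows that this is a probability law, under which $s\sim\mathcal N(\Theta\bar u,\Theta)$.

Let $\Delta$ be the expected divergence from $P_*^{\bar u}$ of the true law of $(w,\epsilon^2)$ given $\bar u$. It equals $\mathbb I[w,\epsilon^2;u]+\mathcal D[w]$ minus the true expectation of (III.2). Since $\mathbb I[w,\epsilon^2;u]=\mathcal I_t$,

$$2\Delta+\mathbb E\|\bar u\|^2_{I-\Theta}=2\mathcal E_t+2\mathcal D[w]. \tag{III.3}$$

*The coupling.* Put $e=\bar u-D\bar LKw$ and $\alpha=\nu-\Upsilon e$. As a function of $\nu$, the tilt (III.2) is $e^\intercal\nu-\frac12\|\nu\|_D^2$ plus a constant. So under $P_*^{\bar u}$, the law of $\alpha$ given $w$ is $\mathcal N(0,\Upsilon)$. By the chain rule and data processing, the true law of $\alpha$ given $(w,u)$ has expected divergence at most $\Delta$ from $\mathcal N(0,\Upsilon)$.

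Apply (3) on the range of $\Upsilon$, conditionally on $(w,u)$. We obtain a randomized function $\alpha'$ of $(w,u,\alpha)$ that is $\mathcal N(0,\Upsilon)$ and independent of $(w,u)$, with

$$\alpha'-\alpha=\Upsilon^{1/2}\omega,\qquad \mathbb E\|\omega\|^2\le2\Delta .$$

Given $w$, the state $x$ is independent of $(\epsilon^2,u,\alpha')$. Hence $\alpha'$ is independent of $(x,w,u)$. Define

$$\zeta=W^{-1}\alpha',\qquad v=W^{-1}\big((I-\Theta)\bar u+\Upsilon^{1/2}\omega\big).$$

Because $(I-\Theta)D=0$, we have $We=(I-\Theta)\bar u+\nu-\alpha$. Adding $\alpha'$ and multiplying by $W^{-1}$ gives (7a).

By the Cauchy-Schwarz inequality and $W=(I-\Theta)+\Upsilon$,

$$\|v\|_W^2=v^\intercal(I-\Theta)\bar u+v^\intercal\Upsilon^{1/2}\omega\le\|v\|_W\big(\|\bar u\|^2_{I-\Theta}+\|\omega\|^2\big)^{1/2}.$$

With (III.3), this gives (7c).

*The signaling term.* Direct substitution yields

$$\Sigma_\kappa^{-1}\kappa=\Sigma_x^{-1}x-C^\intercal\Sigma_\epsilon^{-1}\epsilon,\qquad \Sigma_\delta^{-1}(x-K_\delta w)=\Sigma_x^{-1}x-\tfrac1{1-\delta}C^\intercal\Sigma_\epsilon^{-1}\epsilon^1 .$$

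Since $\mathbb E[\epsilon^1|x,y,u]=(1-\delta)\epsilon$, we may replace $\kappa$ in $\mathcal X_t$ by $\Sigma_\kappa\Sigma_\delta^{-1}(x-K_\delta w)$. Given $w$, the state is independent of $(y,u)$, so we may further replace $x-K_\delta w$ by $q$. By (7a), $\mathbb E[\bar u-Ds|w]=\mathbb E[v|w]$, and (7d) follows.

*Equality.* Suppose that $\mathcal E_t=\mathcal D[w]=0$. By (III.3), $\Theta\bar u=\bar u$ and the true conditional law of $(w,\epsilon^2)$ is $P_*^{\bar u}$. Thus $s\sim\mathcal N(0,\Lambda)$ is the sum of $\bar u$ and an independent $\mathcal N(0,\Theta)$ vector. Characteristic functions determine the law of $\bar u$, and hence that of $(y,u)$. The stationary regime of $\pi_*$ meets the same hypotheses, so it has this law. $\square$

## APPENDIX IV: PROOF OF LEMMA 3

Let $\kappa'=x-K_\delta w$ and $\chi=A\kappa'+b+\xi$. Then $z$ is a linear function of $(w,a,\chi)$. In the setting that defines $P_z^*$, these three are independent and $\chi\sim\mathcal N(0,\Pi)$. Data processing, the chain rule and convexity give

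$$\mathbb D[z\|P_z^*]\le\mathcal D[w]+\mathbb E\,\mathbb D\big[P_{\chi|w,a,b}\|\mathcal N(0,\Pi)\big].$$

Given $(w,a,b)$, the vector $\kappa'$ has law $P_{\kappa'|w}$, with mean $q$. So $\chi$ has mean $Aq+b$ and centered part $A(\kappa'-q)+\xi$. Multiplying by $A$ and adding $\xi$ maps $\mathcal N(0,\Sigma_\delta)$ to $\mathcal N(0,\Pi)$. Applying (1), data processing, and (1) again,

$$\mathbb D\big[P_{\chi|w,a,b}\|\mathcal N(0,\Pi)\big]\le\mathbb D\big[P_{\kappa'|w}\|\mathcal N(0,\Sigma_\delta)\big]-\tfrac12\|q\|^2_{\Sigma_\delta^{-1}}+\tfrac12\|Aq+b\|^2_{\Pi^{-1}}.$$

The channel from $x$ to $w$ does not depend on the law of $x$. Expanding the divergence of $(x,w)$ in both orders therefore gives

$$\mathcal D[w]+\mathbb E\,\mathbb D\big[P_{\kappa'|w}\|\mathcal N(0,\Sigma_\delta)\big]=\mathcal D[x].$$

The three displays prove the lemma. $\square$

## APPENDIX V: PROOF OF THEOREM 2

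We may assume $\mathcal I_\pi,\mathcal J_\pi<\infty$. Fix $t\ge1$ and take $\zeta_t,v_t$ from Lemma 2. Let $\xi'\sim\mathcal N(0,\Xi)$ and $\xi''\sim\mathcal N(0,\Sigma_x/(1+\gamma))$ be fresh noises.

By (8a), $\bar B\zeta_t+\xi'+\xi''$ is $\mathcal N(0,\Sigma_\xi)$ and independent of $(x_t,u_t)$. So $x_{t+1}$ has the law of $z+\xi''$, where by (7a)

$$z=Ax_t+BHw_t+\bar BW^{-1}\nu_t+\bar Bv_t+\xi' .$$

Apply Lemma 3 with $a=\bar BW^{-1}\nu_t$ and $b=\bar Bv_t$. By (4a), (7b) and (8a), $P_z^*=\mathcal N(0,\frac\gamma{1+\gamma}\Sigma_x)$. Combining with (2),

$$(1+\gamma)\mathcal D[x_{t+1}]\le\gamma\mathcal D[x_t]+\tfrac\gamma2\mathbb E\big[\|Aq_t+\bar Bv_t\|^2_{\Pi^{-1}}-\|q_t\|^2_{\Sigma_\delta^{-1}}\big].$$

Together with (7c), (7d) and $\mathcal D[w_t]\le\mathcal D[x_t]$, this yields

$$\mathcal E_t-\mathcal X_t\ge\tfrac12\mathbb E[\mathcal Q(v_t,q_t)]+(1+\gamma)\big(\mathcal D[x_{t+1}]-\mathcal D[x_t]\big). \tag{V.1}$$

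The partial sums are at least $-(1+\gamma)\mathcal D[x_1]$, so Lemma 1 gives (5).

In a stationary regime that attains equality, (6) gives $\mathcal E_t=\mathcal X_t$. Then (V.1) forces $v_t=0$ and $q_t=0$, so $\mathcal E_t=\mathcal X_t=0$. The density $f$ of $w_t$ satisfies Tweedie's formula

$$\mathbb E[Cx_t|w_t=w]=w+(1-\delta)\Sigma_\epsilon\nabla\log f(w).$$

Since $q_t=0$, the left side is $CK_\delta w$, as it is under $\pi_*$. Hence $\mathcal D[w_t]=0$, and the last part of Lemma 2 gives uniqueness. $\square$

## APPENDIX VI: PROOF OF THEOREM 3

*Part 1.* Choose $\gamma_0$ strictly between the two sides of (9), and let $\Pi_0=A\Sigma_\kappa A^\intercal+\Sigma_\xi$. Then $S\succ\gamma_0\Pi_0^{-1}$ and $\gamma_0\Sigma_\kappa^{-1}\succ A^\intercal SA$. The form

$$\begin{aligned}\mathcal Q_0(v,q)&=\|v\|_G^2-2v^\intercal GLq+\gamma_0\big(\|q\|^2_{\Sigma_\kappa^{-1}}-\|Aq+Bv\|^2_{\Pi_0^{-1}}\big)\\&=\|v\|_R^2+\|Aq+Bv\|^2_{S-\gamma_0\Pi_0^{-1}}+\|q\|^2_{\gamma_0\Sigma_\kappa^{-1}-A^\intercal SA}\end{aligned}$$

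is therefore positive definite.

Take any memoryless controller of finite cost. Let $\delta=0$, so that $w_t=y_t$, and let $v_t=u_t-LKy_t$. By conditional independence, $q_t$ can replace $\kappa_t$ in (II.1). Lemma 3, with $z=x_{t+1}$, $a=0$, $b=Bv_t$ and $\Xi=\Sigma_\xi$, shows that the right side of (II.1) is at least

$$2\mathcal J_*+\mathbb E[\mathcal Q_0(v_t,q_t)]+2\gamma_0\big(\mathcal D[x_{t+1}]-\mathcal D[x_t]\big).$$

Averaging as in Lemma 1 gives $\mathcal J_\pi\ge\mathcal J_*$. In a stationary regime, equality forces $v_t=0$.

*Part 2.* Mark the given fixed point with the subscript $\infty$. By part 1 and $H_\infty\ne0$, we have $\mathcal J_\infty<\mathcal J_{\rm ol}$. Let $c\downarrow\mathcal J_\infty$ along any sequence, and take the fixed points from part 2 of Theorem 1. It suffices to show that they eventually satisfy (8).

By compactness and uniqueness, $(H,\Sigma_\eta)\to(H_\infty,0)$, and so $\Sigma_x$ converges too. By part 3 of Theorem 1, $G$ is bounded. Then (I.2) gives $Y\to0$, and (I.1) gives $S\to S_\infty$.

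By (4g), $D/\beta\to0$. Also $\|D\|$ stays away from $0$, because $H_\infty\ne0$. Hence $\beta\to\infty$.

The matrix $\Lambda/\beta$ converges to a limit of rank $\min(\ell,\operatorname{rank}C)$, and no $\Lambda$ can have larger rank. So each eigenvalue of $\Lambda$ either equals $0$ or tends to infinity. For fixed $\delta>0$, (III.1) gives $W\to I$.

Take $\gamma=\beta\gamma_0$. Then $\Xi\to\Sigma_\xi$, and $\beta^{-1}\mathcal Q((\beta G)^{1/2}v,q)$ converges to a form that in turn tends to $\mathcal Q_0$ as $\delta\to0$. For a small fixed $\delta$, both conditions of Theorem 2 eventually hold. $\square$

## APPENDIX VII: PROOF OF THEOREM 4

Take a fixed point from part 2 of Theorem 1. It has $\mathcal J_*<\mathcal J_{\rm ol}$ and $\|\Lambda\|>1$. By part 3 and $\Sigma_x\succeq\Sigma_\xi$, the matrices $\Sigma_x$, $\Sigma_x^{-1}$ and $S$ are bounded in terms of $(A,\Sigma_\xi,Q)$ alone. The constants in $O(\cdot)$ below depend only on the data named in the theorem, and not on $c$ or $\beta$.

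*Expensive control.* Let $R\succeq rI$. Then $\|\bar B\|^2=O(1/(\beta r))$ and $\|\bar L\|^2=O(\beta/r)$. Since $1<\|\Lambda\|\le\|\bar L\|^2\|\Sigma_x\|$, we get $1/\beta=O(1/r)$.

Take $\delta=\frac12$ and $\gamma=\beta$. By (III.1), $W$ is bounded below by a positive constant. Thus $\Xi=\Sigma_\xi+O(1/r)$, and

$$\mathcal Q(v,q/\sqrt\beta)=\|v\|_W^2+q^\intercal\big(\Sigma_\delta^{-1}-A^\intercal\Pi^{-1}A\big)q+O(r^{-1/2})\big(\|v\|^2+\|q\|^2\big).$$

The middle matrix equals $(\Sigma_\delta+\Sigma_\delta A^\intercal\Xi^{-1}A\Sigma_\delta)^{-1}$, which is also bounded below by a positive constant. Theorem 2 applies for large $r$.

*Noisy sensor.* Here we use a quadratic storage function in place of Lemma 3. Choose coordinates with $\Sigma_\epsilon=I$. Let $\varsigma=\|C\|$, which is positive since $\Lambda\neq0$, and take $\delta=1-\varsigma$. From (4),

$$KC,\ HC,\ M=O(\varsigma^2),\qquad 1<\|\Lambda\|=O(\beta\varsigma^2).$$

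Also $\Sigma_\kappa\Sigma_\delta^{-1}=I+O(\varsigma)$, and (III.1) gives $W\succeq(1-O(\varsigma))I$. Hence $\bar B\Sigma_\zeta\bar B^\intercal=O(\varsigma^2)$, which is below $\Sigma_\xi$ for small $\varsigma$.

Take any memoryless controller with finite cost and rate. For $t\ge1$, generate the next state as

$$x_{t+1}=Ax_t+\bar B(\bar u_t+\zeta_t)+\xi'_t,\qquad \xi'_t\sim\mathcal N(0,\Sigma_\xi-\bar B\Sigma_\zeta\bar B^\intercal),$$

with $\zeta_t$ from Lemma 2 and $\xi'_t$ fresh. This leaves the law of each $(x_t,y_t,u_t)$ unchanged. Alongside it, draw $g_1\sim\mathcal N(0,\Sigma_x)$ independently and run

$$g_{t+1}=A_cg_t+BH\epsilon^1_t+\bar BW^{-1}\nu_t+\xi'_t .$$

By (4a) and (7b), $g_t\sim\mathcal N(0,\Sigma_x)$ for all $t$. With $d_t=x_t-g_t$ and $\tilde v_t=(\beta G)^{-1/2}v_t$, equation (7a) gives

$$d_{t+1}=A_cd_t+B\tilde v_t .$$

Now $w_t=Cg_t+Cd_t+\epsilon_t^1$, where $\epsilon^1_t\sim\mathcal N(0,\varsigma I)$ is independent of $(g_t,d_t)$. By convexity, the divergence of $(g_t,w_t)$ from $(g_t,Cg_t+\epsilon_t^1)$ is at most $\mathbb E\|Cd_t\|^2/(2\varsigma)$. Let $p_t=\mathbb E[g_t|w_t]-K_\delta w_t$. The chain rule and (1) then give

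$$2\mathcal D[w_t]+\mathbb E\|p_t\|^2_{\Sigma_\delta^{-1}}\le\varsigma\,\mathbb E\|d_t\|^2. \tag{VII.1}$$

We have $q_t=\mathbb E[d_t|w_t]+p_t$, and $v_t$ is independent of $d_t$ given $w_t$. So $d_t+p_t$ can replace $q_t$ in (7d). Writing $m_t=\mathbb E[\|\tilde v_t\|^2+\|d_t\|^2]$, we obtain from (7c), (7d) and (VII.1)

$$\tfrac2\beta(\mathcal E_t-\mathcal X_t)\ge\mathbb E\big[\|\tilde v_t\|_G^2-2\tilde v_t^\intercal GLd_t\big]-O(\sqrt\varsigma)\,m_t .$$

By (4c) and (4e), the bracket equals

$$\|\tilde v_t\|_R^2+\|d_t\|_Q^2+\|Ad_t+B\tilde v_t\|_S^2-\|d_t\|_S^2-d_t^\intercal Md_t .$$

Both $M$ and $A_c-A$ are $O(\varsigma^2)$, while $Q,R\succ0$. For small $\varsigma$ there is therefore $c_1>0$ with

$$\tfrac2\beta(\mathcal E_t-\mathcal X_t)\ge c_1m_t+\mathbb E\big[\|d_{t+1}\|_S^2-\|d_t\|_S^2\big].$$

The partial sums are bounded below, and Lemma 1 gives (5).

In a stationary regime that attains equality, the left side vanishes, so $\sum_t m_t<\infty$. By (VII.1) and (7d), $\mathcal D[w_t]$ and $\mathcal X_t$ tend to $0$. They do not depend on $t$, so both vanish, and so does $\mathcal E_t$. Lemma 2 gives uniqueness. $\square$
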